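# Dimension-free local convergence of the Inverse Two-Columns Updating Method, with and without restarts

Claude

*Autonomous unpublished manuscript*

**Resumo**

Estudamos o método ITCUM, munido de uma salvaguarda, perto de um zero não singular onde a Jacobiana satisfaz uma condição de Hölder. Uma tolerância quase-polinomial nas matrizes de recomeço garante convergência R-linear. Sem recomeços, a convergência local é R-superlinear para qualquer matriz inicial não singular. Exemplos lineares mostram que a escala quase-polinomial é ótima.

**Abstract**

The known convergence theorem for the Inverse Two-Columns Updating Method (ITCUM) in $\mathbb R^n$ needs a restart every $m$ steps. Its proof needs a bound $R$ on a pivot ratio and restart matrices of accuracy about $(Rn^{5/2})^{-m}$. We enforce the pivot bound by a safeguard and work near a nonsingular zero at which the Jacobian is Hölder continuous.

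We prove that accuracy $\eta\exp(-A\ln^2\min\{m,n\})$ gives R-linear convergence at any prescribed rate, where $\eta$, $A$ and the radius of convergence depend on neither $m$ nor $n$. Without restarts, the method converges locally and R-superlinearly from every nonsingular initial matrix. The radius and the rate are independent of $n$ if the preconditioned Jacobian has a uniformly bounded inverse and the approximation numbers of the initial error are uniformly $O(\exp(-A\ln^2 j))$. Linear examples show that both dimension-free statements fail if $A$ is replaced by a small positive constant.

**Key words:** Quasi-Newton methods, nonlinear systems, inverse two-columns updating method, restarts, mesh independence.

## 1 Introduction

Let $F:\Omega\subset\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $J$. An inverse quasi-Newton method for the system $F(x)=0$ computes

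$$x^{k+1}=x^k-H_kF(x^k),\tag{1}$$

where $H_k$ stands in for $J(x^k)^{-1}$. Put $s^k=x^{k+1}-x^k$ and $y^k=F(x^{k+1})-F(x^k)$.

The Inverse Column-Updating Method (ICUM) of Martínez and Zambaldi [9] obtains the secant equation $H_{k+1}y^k=s^k$ by altering one column of $H_k$. Lopes, Ferreira-Mendonça and Pérez [7] proposed ITCUM, which alters two columns and also keeps $H_{k+1}y^{k-1}=s^{k-1}$. Updates of more columns appear in [10].

These updates multiply the error of $H_k$ by oblique projections, so the bounded deterioration theory of [1] does not apply. Theorem 2.1 of [7] obtains local Q-linear convergence by resetting $H_k$, every $m$ steps, to within $\eta$ of $J(x^*)^{-1}$. Its proof treats an iteration-dependent pivot ratio as a constant $R$, and it takes $\eta=O((Rn^{5/2})^{2-m})$.

For ICUM, Lopes and Martínez [8] proved local convergence with restarts, local convergence without restarts for $n=2$, and an R-superlinear rate when convergence is assumed. The direct column update was studied in Hilbert space in [4]. For Broyden's updates there are Hilbert space results under compactness assumptions [5] and explicit rates [6], but these rely on the least-change property. Gay's $2n$-step termination theorem [2] allows general rank-one updates, but it gives no information when the number of steps is much smaller than $n$.

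In this work we determine how accurate the restart matrices of ITCUM must be. For a safeguarded form of the method and R-linear convergence, the tolerance that works in all dimensions is $\exp(-\Theta(\ln^2m))$. The estimate behind this also removes the restarts. It gives local R-superlinear convergence from any nonsingular $H_0$, with dimension-free constants under a quantitative compactness condition. We know of no earlier dimension-free result without restarts for an inverse column update.

The proof combines two classical ideas. One is Gay's observation that a dimension is lost every two steps, which we turn into an inequality between minors. The other is the summation in Wilkinson's bound for complete pivoting [12], which is the source of the squared logarithm. Shah and Urschel [11] recently showed that quasi-polynomial growth does occur in complete pivoting. Our examples concern a different process and do not use their result.

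**Section 2** describes the method. **Section 3** contains the convergence theorem. **Section 4** gives the examples that show its sharpness, and **Section 5** contains some conclusions.

## 2 Description of the method

Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm, $\|\cdot\|_1$ is the sum norm, and $e_i$ is a canonical basis vector. Given indices $i_1,i_2$, write

$$\alpha=y^k_{i_1},\quad \beta=y^k_{i_2},\quad \gamma=y^{k-1}_{i_1},\quad \delta=y^{k-1}_{i_2},\quad \sigma^k=\alpha\delta-\beta\gamma .$$

If $\sigma^k\ne0$, the update of [7] is

$$H_{k+1}=H_k+(s^k-H_ky^k)w_k^T+(s^{k-1}-H_ky^{k-1})\tilde w_k^T,\tag{2}$$

where $w_k=(\delta e_{i_1}-\gamma e_{i_2})/\sigma^k$ and $\tilde w_k=(\alpha e_{i_2}-\beta e_{i_1})/\sigma^k$. The indices used in [7] are given by

$$|y^k_{i_1}|=\|y^k\|,\qquad |y^{k-1}_{i_2}|=\|y^{k-1}\|.\tag{3}$$

Our convergence theorem allows any choice of indices.

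Fix $R\ge3$ and a set of *restart indices* containing $0$. At a restart index $k$, the matrix $H_k$ is supplied from outside. The iteration (1) stops if it finds a zero of $F$. When $k+1$ is not a restart index, $H_{k+1}$ is defined as follows.

**Case 1.** Use (2), provided that $k\ge1$, that

$$0<2\|y^k\|\,\|y^{k-1}\|\le R\,|\sigma^k|,\tag{4}$$

and that the resulting matrix satisfies $H_{k+1}F(x^{k+1})\neq0$.

**Case 2.** Otherwise, drop the older secant equation. That is, use (2) with $\tilde w_k=0$ and the following $w_k$. Choose $i$ with $|y_i^k|=\|y^k\|$. If $F_i(x^k)\ne0$, take the ICUM vector $w_k=e_i/y^k_i$. If $F_i(x^k)=0$, choose $j$ with $F_j(x^k)\ne0$ and take $w_k=(e_i\pm e_j)/(y_i^k\pm y_j^k)$, with a sign for which $|y_i^k\pm y_j^k|\ge|y_i^k|$.

We call this the *safeguarded ITCUM*. It changes at most two columns and evaluates $F$ once per step. If all $\sigma^k$ are nonzero and the pivot ratios $2\|y^k\|\|y^{k-1}\|/|\sigma^k|$ are at most $R$, as the proof in [7] requires, then every update of [7] falls under Case 1.

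In both cases, $\|w_k\|_1\|y^k\|\le R$ and $\|\tilde w_k\|_1\|y^{k-1}\|\le R$. If $k$ is not a restart index, then $H_ky^{k-1}=s^{k-1}$, so the correction has rank one, as with the projected updates of [3]. For such $k$, and for $k=0$, we therefore have

$$
\begin{gathered}
H_{k+1}=H_k+(s^k-H_ky^k)w_k^T,\\
w_k^Ty^k=1,\qquad \|w_k\|_1\|y^k\|\le R,\qquad \theta_k:=-w_k^TF(x^k)\neq0 .
\end{gathered}\tag{5}
$$

To check the last condition, note that $s^k-H_ky^k=-H_kF(x^{k+1})$. Hence $H_{k+1}=H_k(I-F(x^{k+1})w_k^T)$, and

$$\det H_{k+1}=\theta_k\det H_k,\qquad s^{k+1}=\theta_k(s^k-H_ky^k).\tag{6}$$

Thus $\theta_k\ne0$ follows from the acceptance test in Case 1 and from the choice of $w_k$ in Case 2.

## 3 The convergence

Assume that $F(x^*)=0$, that $J_*=J(x^*)$ is nonsingular with $\|J_*^{-1}\|\le M$, and that

$$\|J(x)-J_*\|\le L\|x-x^*\|^p,\qquad 0<p\le1,\tag{7}$$

on a ball $\|x-x^*\|\le\varepsilon_0$ contained in $\Omega$. We measure errors by

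$$\|x\|_*=\|J_*x\|,\qquad E_k=I-J_*H_k .$$

The approximation numbers of a matrix are $a_j(E)=\min\{\|E-Z\|:\operatorname{rank}Z<j\}$. For $1\le m\le\infty$, define

$$A=\frac{5000}{p},\qquad \omega(j)=\exp(A\ln^2j),\qquad [E]_m=\sup_{1\le j\le m}\omega(j)\,a_j(E).$$

Since $a_j(E)=0$ for $j>n$,

$$\|E\|\le[E]_m\le\omega(\min\{m,n\})\,\|E\|.\tag{8}$$

**Theorem 3.1** *Under these assumptions, the safeguarded ITCUM has the following properties. The positive constants $\varepsilon,\eta,C$ depend only on $p,L,M,\varepsilon_0,R$ and on $r$ or $N$. They do not depend on $n$ or $m$.*

*(a) Let $r\in(0,1)$ and $m\le\infty$. There exist $\varepsilon,\eta$ such that the following holds. Suppose that every restart is followed by another within $m$ steps (no condition if $m=\infty$), that $[E_k]_m\le\eta$ at every restart index, and that $\|x^0-x^*\|_*\le\varepsilon$. Then the method is well defined and*

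$$\|x^k-x^*\|_*\le r^k\,\|x^0-x^*\|_*\quad\text{for all iterates.}$$

*In particular, it suffices that $\|E_k\|\le\eta\exp(-A\ln^2\min\{m,n\})$ at the restarts.*

*(b) Let $N\ge1$. There exist $\varepsilon,C$ such that the following holds. Suppose that $0$ is the only restart index, that $[E_0]_\infty\le N$ and $\|(J_*H_0)^{-1}\|\le N$, and that $\|x^0-x^*\|_*\le\varepsilon$. Then the method is well defined and*

$$\|x^k-x^*\|_*\le C\exp(-k\ln^2k)\,\|x^0-x^*\|_*\quad\text{for all iterates with }k\ge1 .$$

*By (8), every nonsingular $H_0$ satisfies the matrix hypotheses for some $N$.*

The decay condition is natural for integral equations. For example, the midpoint rule for the Chandrasekhar H-equation, a test problem in [7], leads to the matrix $\mathcal K=[t_i/(n(t_i+t_j))]$ with $t_i=(i-\frac12)/n$. Discard the columns with $t_j<2^{-l}$, and use $l$ Taylor terms in $t_j$ about the midpoint of each remaining dyadic interval. This gives $a_{l^2+1}(\mathcal K)\le4\cdot2^{-l}$, so $[\mathcal K]_\infty$ is bounded uniformly in $n$.

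### 3.1 Two lemmas

The substitutions $x\mapsto J_*(x-x^*)$ and $H_k\mapsto J_*H_k$ preserve the method and replace $L$ by $LM^{1+p}$. We may therefore assume that $x^*=0$, $J_*=I$ and, after reducing $\varepsilon_0$, that $L\varepsilon_0^p\le\frac12$. In this ball, (7) gives

$$\|F(x)-x\|\le L\|x\|^{1+p},\qquad \|y^k-s^k\|\le L\max\{\|x^k\|,\|x^{k+1}\|\}^p\,\|s^k\|.\tag{9}$$

In particular, $s^k\ne0$ implies $y^k\ne0$. So the method is well defined while the iterates stay in the ball and the matrices are nonsingular.

**Lemma 3.2** *Let $\nu\le\frac12$, and suppose that $x^0,\dots,x^k$ lie in the ball and satisfy $L\|x\|^p\le\nu$. Then*

$$\|x^{k+1}\|\le2(\|E_k\|+2\nu)\|x^k\|.$$

*If $x^{k+1}$ satisfies the same conditions and $H_{k+1}$ is obtained by an update of Section 2 or of the form (5), then*

$$\|E_{k+1}\|+2\nu\le(1+2R)(\|E_k\|+2\nu).$$

**Proof:** The first bound follows from (9) and $x^{k+1}=E_kF(x^k)+x^k-F(x^k)$. For the second, write

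$$E_{k+1}=E_k(I-y^kw_k^T-y^{k-1}\tilde w_k^T)+(y^k-s^k)w_k^T+(y^{k-1}-s^{k-1})\tilde w_k^T$$

and use $\|y^j-s^j\|\le2\nu\|y^j\|$. ∎

This lemma already gives the Q-linear conclusion of [7], in the norm $\|\cdot\|_*$, when $2(1+2R)^m(\|E_k\|+2\nu)\le r$ at the restarts. To get past an exponentially small tolerance, we follow minors instead of norms.

Fix an integer $d\ge1$. For a matrix $X$ with at most $d$ columns, let $V(X)$ be the largest modulus of a minor of $X$, where the empty minor counts as $1$. For a square matrix $E$, let $\Lambda(E)=\max_{0\le i\le d}\|C_i(E)\|$. Here $C_i(E)$ is the compound matrix of all minors of order $i$, with $C_0(E)=1$ and $C_i(E)=0$ for $i>n$. Then

$$
\begin{gathered}
V(EX)\le\Lambda(E)V(X),\qquad \Lambda(EG)\le\Lambda(E)\Lambda(G),\qquad \Lambda(E)\le\max\{1,\|E\|\}^d,\\
\Lambda(E+xf^T)\le(1+d\|x\|\|f\|_1)\,\Lambda(E).
\end{gathered}\tag{10}
$$

The first two inequalities come from the Cauchy–Binet formula. For the other two, each row of $C_i(E)$ is an exterior product of rows of $E$, and the sum norm is submultiplicative under exterior products. In the last inequality, terms containing $f$ twice vanish.

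For $x\ne0$, put $P(x)=I-xe_i^T/(e_i^Tx)$, where $i$ is the first index with $|e_i^Tx|=\|x\|$.

**Lemma 3.3** *Let $B\ge1$. For $1\le j\le d$, let $X_j$ be an $n\times j$ matrix with first column $x_j\neq0$ and all columns of norm at most $B\|x_j\|$. Let $X_j'$ be $X_j$ without its first column. Suppose that*

$$X_j=G_jP(x_{j+1})X_{j+1}'+N_j\qquad(1\le j<d),$$

*where $\Lambda(G_j)\le B$ and the entries of $N_j$ have modulus at most $d^{-2}$. Then*

$$\|x_1\|\le(6dB^2)^{1+\ln d}\,V(X_d)^{1/d}.$$

**Proof:** Expanding a minor of a sum into products of complementary minors gives, for any $X$,

$$V(X+N_j)\le V(X)\sum_{i=0}^d\binom di^2i!\,d^{-2i}\le3V(X).$$

Put $x=x_{j+1}$ and $Y=P(x)X'_{j+1}$. By (10), $V(X_j)\le3BV(Y)$.

If $2dB\|x\|\le1$, the entries of $Y$ have modulus at most $1/d$, so $V(Y)=1$.

If $2dB\|x\|>1$, then $V(X_{j+1})\le(2dB\|x\|)^{j+1}$. Apart from one zero row, $Y$ is the Schur complement in $X_{j+1}$ of an entry of modulus $\|x\|$. Hence

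$$V(Y)\le V(X_{j+1})/\|x\|\le 2dB\,V(X_{j+1})^{j/(j+1)}.$$

In both cases,

$$V(X_j)^{1/j}\le(6dB^2)^{1/j}\,V(X_{j+1})^{1/(j+1)}.$$

Chain these inequalities for $j=1,\dots,d-1$ and use $\|x_1\|\le V(X_1)$. ∎

### 3.2 A run of rank-one updates

Put $\psi(k)=k\ln^2k$ and $\psi(0)=0$.

**Proposition 3.4** *Let $N\ge1$. There exist $C,\varepsilon>0$, depending only on $N,R,p,L,\varepsilon_0$, with the following property. Suppose that $[E_0]_m\le N$, $\|H_0^{-1}\|\le N$ and $\|x^0\|\le\varepsilon$. Then, as long as $k\le m$ and the updates have the form (5), the iterates stay in the ball and*

$$\|x^k\|\le C\|x^0\|e^{-25\psi(k)/p}.\tag{11}$$

**Proof:** By (6), all the matrices $H_k$ are nonsingular. As long as no zero has been found, define

$$v_k=\frac{s^k}{\|s^k\|},\quad u_k=\frac{y^k}{\|s^k\|},\quad z_k=u_k-v_k,\quad f_k=\|s^k\|w_k,$$

$$\mu_k=\|s^k\|\frac{\det H_0}{\det H_k},\qquad\rho_k=\frac{\mu_{k+1}}{\mu_k}.$$

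While the iterates are in the ball, we have $\|z_k\|\le\frac12$, $f_k^Tu_k=1$, $\|f_k\|_1\|u_k\|\le R$ and $\|f_k\|_1\le2R$. Equations (5) and (6) give

$$H_{k+1}=H_k+\rho_kv_{k+1}f_k^T,\qquad \rho_kv_{k+1}=v_k-H_ku_k=E_kv_k-H_kz_k,\tag{12}$$

$$E_{k+1}=E_k(I-u_kf_k^T)+z_kf_k^T,\qquad E_{k+1}v_k=H_{k+1}z_k.\tag{13}$$

We prove (11) by induction, together with

$$|\mu_k|\le C\|x^0\|e^{-50\psi(k)/p}\qquad(k<m).\tag{14}$$

Let $K_0$ be so large that all the asymptotic inequalities below hold for $K\ge K_0$. They involve only $K,N,R,p$, so $K_0$ depends only on $N,R,p$.

Lemma 3.2 with $\nu=\frac12$, together with (12), shows that in the ball

$$1+\|E_k\|\le(1+N)(1+2R)^k,\qquad \max\Big\{\frac{\|x^{k+1}\|}{\|x^k\|},\,|\rho_k|\Big\}\le2(1+\|E_k\|).\tag{15}$$

Also $\mu_0\le2(1+N)\|x^0\|$. Choose $C$ so that these bounds imply (11) for $k\le K_0$ and (14) for $k<K_0$. Then put $\varepsilon=\varepsilon_0/C$, so that (11) keeps the iterates in the ball.

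Now let $K_0\le K<m$ and $x^K\ne0$. Assume (11) for $k\le K$ and (14) for $k<K$. We must bound $\mu_K$ and $x^{K+1}$.

*Step 1: parameters.* Put

$$b=\lfloor pK/400\rfloor,\quad d=8b,\quad B=K^{3K},\quad \nu=e^{-20\psi(K)},\quad T=\nu^{-1/(2b)}.$$

Then $\ln T=(4000/p+o(1))\ln^2K$. By (9) and (11), $\|z_k\|\le e^{-25\psi(k)}$ for $k<K$. Since $2d\le pK/25$, we have $\psi(k)\ge(1-p/20)\psi(K)$ for $k\ge K-2d$. Consequently

$$\|z_k\|\le1/T\quad(b\le k<K),\qquad \|z_k\|\le\nu\quad(K-2d\le k<K),\tag{16}$$

$$\bar\mu:=\max_{K-2d\le k<K}|\mu_k|\le C\|x^0\|e^{(-50/p+5/2)\psi(K)}.\tag{17}$$

By (10) and (13), $\Lambda(E_k)\le(1+N)^d(1+dR)^{2k}$. Together with (15), this gives

$$\Lambda(E_k),\ \|E_k\|,\ \|H_k\|\le B\quad(k\le K),\qquad |\rho_k|\le B\quad(k<K).\tag{18}$$

Since $b\le m$ and $A=5000/p$, we have $a_b(E_0)\le N/\omega(b)\le1/(2T)$. Thus

$$E_0=E'+XZ^T,\qquad\|E'\|\le1/(2T),$$

where $X$ has fewer than $b$ columns. Take these columns to be an Auerbach basis of the range of $E_0-E'$, that is, unit vectors whose coefficient functionals have norm one. The columns of $Z$ then have sum norm at most $N+1$.

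*Step 2: a determinant bound.* For complex $|t|\le T$ and $k\le K$, define the analytic functions

$$D_k(t)=\frac{\det(I-tE_k)}{\det(I-tE')},\qquad Q_k(t)=\frac{\operatorname{adj}(I-tE_k)}{\det(I-tE')}.$$

We claim that

$$|D_k(t)|,\ \|Q_k(t)\|\le B\tau^{2b}\qquad(|t|\le\tau,\ 1\le\tau\le T).\tag{19}$$

Let $U$ be the $k\times k$ unit upper triangular matrix with entries $f_i^Tu_l$, $0\le i\le l<k$. They have modulus at most $3R$. From (12) and $H_{l+1}u_l=v_l$,

$$\sum_{i\le l}\rho_iv_{i+1}\,f_i^Tu_l=E_0u_l-z_l .$$

It follows that $E_k=E'+Y\widehat U^{-1}W^T$, where

$$Y=[X,\ (z_l-E_0u_l)_{l<k}],\qquad \widehat U=\operatorname{diag}(I,U),\qquad W=[Z,\ (f_l)_{l<k}].$$

Put $S=(I-tE')^{-1}$, so that $\|S\|\le2$. Since $\det\widehat U=1$, Schur's determinant formula gives

$$D_k(t)=\det(\widehat U-tW^TSY),\qquad 
e_i^TQ_k(t)x=\det\begin{pmatrix}\widehat U-tW^TSY&W^TSx\\-te_i^TSY&e_i^TSx\end{pmatrix}.$$

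Split $Y=Y_1+Y_2$ as follows. The columns of $Y_1$ are zero in the positions of $X$, are $-E'u_l$ for $l<b$, and are $z_l-E'u_l$ for $l\ge b$. By (16), they have norm at most $2/T$. The columns of $Y_2$ are bounded in terms of $N$. They lie in the span of the columns of $X$ and of $z_0,\dots,z_{b-1}$, so $\operatorname{rank}Y_2\le2b$.

Let $\|x\|\le1$. Each of the two matrices above has order at most $2K$. Each is the sum of a matrix with entries bounded by some $C'=C'(N,R)\ge1$ and a matrix of rank at most $2b$ with entries bounded by $C'\tau$. Expand the determinant by multilinearity in the columns. Terms with more than $2b$ columns from the second summand vanish. The determinant is therefore at most $2^{2K}(2K)!\,C'^{2K}\tau^{2b}\le B\tau^{2b}$ in modulus. This proves (19).

Bounding eigenvalues by the norm, we also have

$$|D_0(1)|^{-1}=|\det(I+H_0^{-1}XZ^T)|\le(1+N(N+1))^b\le B.\tag{20}$$

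*Step 3: two iterations perform one elimination.* Let

$$\varphi_k(t)=Q_k(t)v_k=\sum_{i\ge0}\varphi_{k,i}t^i .$$

The coefficients are real, and $\varphi_{k,0}=v_k$. By (19) and Cauchy's estimate,

$$\|\varphi_{k,i}\|\le B\min\{1,T^{2b-i}\}.\tag{21}$$

By (12), the columns of $I-tE_{k+1}$ and $I-tE_k$ differ by multiples of $v_{k+1}$. Cramer's rule gives $Q_{k+1}v_{k+1}=Q_kv_{k+1}$. Moreover, $Q_k$ commutes with $E_k$, and $(I-tE_k)Q_k=D_kI$. Hence

$$\rho_k\varphi_{k+1}=E_k\varphi_k-H_kQ_kz_k,\qquad tE_k\varphi_k=\varphi_k-D_kv_k .$$

Write $P(v_k)=I-v_kc_k^T$, where $\|c_k\|_1=1$. Apply the first identity twice, then the second, and then (13). The result is

$$t\rho_k\rho_{k+1}\varphi_{k+2}=E_{k+1}P(v_k)\varphi_k+\Delta_k,$$

$$\Delta_k=(c_k^T\varphi_k-D_k)H_{k+1}z_k-tE_{k+1}H_kQ_kz_k-t\rho_kH_{k+1}Q_{k+1}z_{k+1}.$$

Let $K-2d\le k\le K-2$. By (16), (18) and (19), $\|\Delta_k(t)\|\le4B^3\nu$ for $|t|\le1$. Comparing the coefficients of $t^{i+1}$ gives

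$$\big\|\mu_{k+2}\varphi_{k+2,i}-E_{k+1}P(v_k)\,\mu_k\varphi_{k,i+1}\big\|\le4B^3\nu\bar\mu .\tag{22}$$

*Step 4: closing the induction.* Put $\Theta=4d^2B^3\nu\bar\mu$ and $k_j=K-2(j-1)$, and let

$$X_j=\Theta^{-1}\mu_{k_j}\,[\varphi_{k_j,0},\dots,\varphi_{k_j,j-1}]\qquad(1\le j\le d).$$

By (18), (21) and (22), these matrices satisfy the hypotheses of Lemma 3.3, with $G_j=E_{k_j-1}$.

By (21), the first $d/2=4b$ columns of $X_d$ have norm at most $1/\nu$. The others have norm at most $1$, because $T^{-2b}=\nu$. So $V(X_d)\le d^d\nu^{-d/2}$, and the lemma yields

$$|\mu_K|\le4d^3B^3(6dB^2)^{1+\ln d}\,\nu^{1/2}\bar\mu\le e^{7\psi(K)}\nu^{1/2}\bar\mu=e^{-3\psi(K)}\bar\mu .$$

With (17), this proves (14) for $k=K$. Finally,

$$F(x^K)=-H_K^{-1}s^K=-\mu_K\frac{\varphi_K(1)}{D_0(1)},\qquad \|s^K\|=\Big|\mu_K\frac{D_K(1)}{D_0(1)}\Big| .$$

By (9), (19) and (20),

$$\|x^{K+1}\|\le2\|F(x^K)\|+\|s^K\|\le3B^2|\mu_K|\le C\|x^0\|e^{-25\psi(K+1)/p}.$$

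This completes the induction. ∎

### 3.3 Proof of Theorem 3.1

Part (b) follows from Proposition 3.4 with $m=\infty$, since all its updates have the form (5).

For part (a), let $C_1,\varepsilon_1$ be the constants of the proposition for $N=2$. Choose $j_0\ge1$ such that $C_1e^{-\psi(j-1)}\le r^j$ for all $j>j_0$. Put $\nu=L\varepsilon^p$, and take $\eta$ and $\varepsilon\le\min\{\varepsilon_0,\varepsilon_1\}$ so small that

$$2(1+2R)^{j_0}(\eta+2\nu)\le r .$$

Let $k$ be a restart index such that $x^0,\dots,x^k$ have norm at most $\varepsilon$. It suffices to prove $\|x^{k+j}\|\le r^j\|x^k\|$ up to and including the next restart index.

For $j\le j_0$, this follows from Lemma 3.2. The matrices used are nonsingular: $H_k$ and $H_{k+1}$ are within $\frac12$ of $I$, and the later updates have the form (5).

Now let $j>j_0$. We have $\|E_{k+1}\|\le(1+2R)(\eta+2\nu)$. Since $E_{k+1}-E_k$ has rank at most two, we also have $a_i(E_{k+1})\le a_{i-2}(E_k)$ for $i\ge3$. The ratio $\omega(i)/\omega(i-2)$ is bounded for $i\geq 3$. So a further reduction of $\eta$ and $\varepsilon$, independent of $m$ and $n$, gives $[E_{k+1}]_m\le2$. Also $\|H_{k+1}^{-1}\|\le2$. Proposition 3.4, started at $(x^{k+1},H_{k+1})$, now gives

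$$\|x^{k+j}\|\le C_1e^{-\psi(j-1)}\|x^{k+1}\|\le r^j\|x^k\|.\qquad∎$$

## 4 Worst-case examples

**Theorem 4.1** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $m$, with $F(x)=x$ and the index rule (3), however ties are broken.*

*(a) In some dimension $n\le6m$, there are restart matrices with $\|I-H_k\|\le e^{-c\ln^2m}$, for $k=0$ and $k\equiv1\pmod m$, and arbitrarily small starting points for which the iterates are unbounded. Every update falls under Case 1, so this is also a run of the original ITCUM.*

*(b) In some dimension $n\le3m$, there is a run of the safeguarded ITCUM with $0$ as its only restart index, with $\|I-H_0\|\le e^{-c\ln^2m}$ and with arbitrarily small $x^0\ne0$, such that $\|x^{m-1}\|\ge2^m\|x^0\|$.*

By (8), both parts of Theorem 3.1 therefore become false if $A$ is replaced by $c/2$. We first construct a model of the iteration and then realize it with coordinate pivots.

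**Lemma 4.2** *Let $q\ge1$, $d=4^q$ and $K\ge4d^2$. In a coordinate space of dimension at most $K$, there are a matrix $G_0$, vectors $u_0,\dots,u_K$ and $w_0,\dots,w_{K-1}$, and numbers $\rho_0,\dots,\rho_{K-1}>0$ with the following properties, where $G_{k+1}=G_k-\rho_ku_{k+1}w_k^T$.*

1. *$\|G_0\|\le2$, $\|u_k\|\le1=\|u_K\|$ and $\|w_l\|_1\le d+1$.*
2. *$G_ku_k=\rho_ku_{k+1}$ for $k<K$, and $G_Ku_K=0$.*
3. *$w_k^Tu_k=1$, $|w_l^Tu_k|\le1$, $w_k^Tu_{k-1}=0$ and $w_{K-1}^Tu_K=0$.*
4. *$\rho_0\cdots\rho_{K-1}=2^{q^2d^2}$.*
5. *For $0<t<1$, $0<\det(I-tG_0)\le1$ and $\det(I-tG_K)=1$.*

**Proof:** Let $\ell=3^q$, and let $S$ be the symmetric Sylvester–Hadamard matrix of order $d$, so that $S^2=dI$. List the coordinate vectors in three groups:

- $K-2d^2-(d+1)(3\ell-1)/2\ge0$ padding vectors;
- $g_1^j,f_1^j,\dots,g_d^j,f_d^j$, for $j=0,\dots,d-1$ in turn;
- $c_0,\dots,c_{(d+1)\ell-1}$, among which we name $g_i^d=c_{i\ell-1}$ and $f_i^d=c_{i\ell}$ for $1\le i\le d$.

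Let $G_0$ send each vector to the next one, and the last one to $c_0$. Then $\|G_0\|\le2$ and $\det(I-tG_0)=1-t^{(d+1)\ell}$. For $j\le d$, define

$$X_i^0=f_i^0,\qquad X_i^j=f_i^j+\sum_{l}S_{il}X_l^{j-1}\quad(j\ge1),$$

$$\widehat X_i^j=d^{-j/2}X_i^j,\qquad\chi_i^j=d^{-j/2}\sum_l(S^j)_{il}f_l^0 .$$

Since $S/\sqrt d$ is orthogonal, $\|\widehat X_i^j\|\le1$ and $\|\chi_i^j\|_1\le\sqrt d$. For the same reason, the matrix $[(\chi_i^j)^T\widehat X_l^{j'}]_{i,l}$ is orthogonal, and it is the identity when $j=j'$.

Let $u_0$ be the first vector of the list. We specify $w_k$ at each visited vector $u_k$. At a padding vector, take $w_k=u_k$ and $\rho_k=1$.

*Amplification.* Round $j$, for $j=0,\dots,d-1$, visits $g_1^j,\widehat X_1^j,\dots,g_d^j,\widehat X_d^j$. At $g_i^j$ use $w=g_i^j-\sum_lS_{li}g_l^{j+1}$. At $\widehat X_i^j$ use $w=\chi_i^j$.

We claim that after $j$ rounds the current matrix $G$ satisfies

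$$Gg_i^j=X_i^j,\qquad GX_i^j=G_0f_i^j\qquad(1\le i\le d).\tag{23}$$

This is clear for $j=0$. Suppose it holds for some $j<d$. The $2d$ vectors $w$ of round $j$ are biorthogonal to the $2d$ vectors visited. So each visited vector keeps its image until its turn, and it is mapped to zero for the rest of the round. The round therefore proceeds as stated, with $\rho$ alternately $d^{j/2}$ and $d^{-j/2}$. Its only effect on later coordinate vectors is to add $\sum_iS_{li}X_i^j$ to the image of $g_l^{j+1}$. This proves (23) for $j+1$.

*Repeated traversal of a cycle.* After these rounds, the product of the $\rho_k$ is $1$ and the current vector is $c_0$. Put $z_{i\ell}=\widehat X_i^d$ and $z_{i\ell}^*=\chi_i^d$ for $1\le i\le d$. For all other indices, put $z_j=z_j^*=c_j$. These two systems are biorthogonal.

By (23), $G$ maps each $z_j$ to a multiple of its cyclic successor. For $1\le i\le d$, the edge entering $z_{i\ell}$ has weight $\lambda=d^{d/2}=2^{qd}$, and the edge entering $z_{i\ell+1}$ has weight $1/\lambda$. All other weights are $1$.

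Traverse the cycle from $z_0$ in consecutive triples $(z_a,z_{a'},z_{a''})$, using

$$w=z_a^*,\qquad w=z_{a'}^*,\qquad w=z_{a''}^*-z_a^*$$

respectively. After these three steps, the image of $z_a$ is the former image of $z_{a''}$. So one lap leaves a cycle through every third node, and the edge entering each surviving node keeps its weight.

Perform $q$ such laps. Then perform a last lap through the remaining nodes $z_0,z_\ell,\dots,z_{d\ell}$, using $w=z_j^*$ at $z_j$. The total number of steps is $K$, and the process ends with $u_K=z_0$ and $G_Ku_K=0$.

The weights of the first lap have product $1$. The weights $1/\lambda$ do not survive that lap, so each of the other $q$ laps has product $\lambda^d$. This proves properties 2 and 4.

Each $u_k$ is either some $\widehat X_i^j$ or a coordinate vector other than the $f_i^j$. Each $w_l$ has coefficients $0,\pm1$ on those other coordinates. It also contains at most one term $\pm\chi_i^j$, because $a''$ is never a multiple of $\ell$. This gives $|w_l^Tu_k|\le1$. The rest of properties 1 and 3 can be read from the choices above.

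Finally, $G_{k+1}u_k=0$ implies $G_Ku_k\in\operatorname{span}\{u_l:l\ge k+2\}$. The $u_k$ span the space, so $G_K$ is nilpotent. This completes property 5. ∎

**Proof of Theorem 4.1:** Let $K=m-1$. Choose $q$ so that $d=4^q$ satisfies $4d^2\le K<64d^2$, and apply Lemma 4.2. Choose

$$2^{-q^2/100}\le t\le2\cdot2^{-q^2/100}$$

such that $\det(I-tG_k)\ne0$ for all $k\le K$. Only finitely many values of $t$ are excluded.

*Step 1: making the pivots unique.* Let $\Sigma$ be the forward shift on $\mathbb R^{K+1}$, and let $\xi_0$ be the first coordinate vector. Define $\xi_1,\dots,\xi_K$ by

$$\Sigma\xi_k=\sum_{l\le k}\rho_l(w_l^Tu_k)\,\xi_{l+1}\qquad(k<K).$$

By property 2, $G_0$ and the $u_k$ satisfy the same relation. The $\xi_k$ form a triangular basis. So there are vectors $h_l$ with $h_l^T\xi_k=w_l^Tu_k$ for $k<l$ and $h_l^T\xi_k=0$ for $k\ge l$. For small $\zeta\ge0$, put

$$\bar u_k=(u_k,\zeta\xi_k),\quad \bar w_l=(w_l,-\zeta h_l),\quad\bar G_0=G_0\oplus\Sigma,\quad \bar G_{k+1}=\bar G_k-\rho_k\bar u_{k+1}\bar w_k^T .$$

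Then $\bar w_l^T\bar u_k$ equals $w_l^Tu_k$ for $l\le k$, and it equals $(1-\zeta^2)w_l^Tu_k$ for $l>k$. Hence $\bar G_k\bar u_k=\rho_k\bar u_{k+1}$ for $k<K$.

Define an embedding $\iota$ into a coordinate space $\mathcal V$ of dimension at most $3m$, and a left inverse $\pi$, by

$$\iota x=\Big(\big((1+l\zeta^3)\,\bar w_l^Tx\big)_{0\le l<K},\ x/2\Big),\qquad \pi(a,b)=2b .$$

Let $\zeta>0$ be small and $k<K$. By property 3, $\iota\bar u_k$ attains its norm only in coordinate $k$. For $k\ge1$, coordinate $k$ of $\iota\bar u_{k-1}$ is zero.

Put $\widehat E=t\,\iota\bar G_0\pi$. For small $\zeta$, $\|\widehat E\|\le4(d+2)t$. Since $q=\log_{16}m+O(1)$, for large $m$ and a suitable absolute constant $c$ we have

$$\|\widehat E\|+t\le e^{-c\ln^2m}\le\tfrac12 .$$

*Step 2: one run.* Start from $H_0=I-\widehat E$ and $\hat x^0=-H_0^{-1}\iota\bar u_0$, so that $\|\hat x^0\|\le2$. At step $k$, make the rank-one secant update with the vector $e_k/(e_k^Ty^k)$. Induction using (6) gives $E_k\iota=t\iota\bar G_k$ and $\operatorname{range}E_k\subset\operatorname{range}\iota$. It follows that $\det H_k=\det(I-t\bar G_k)$ and

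$$y^k=s^k=\frac{\det(I-t\bar G_k)}{\det(I-t\bar G_0)}\;t^k\rho_0\cdots\rho_{k-1}\;\iota\bar u_k\qquad(k\le K).$$

These vectors are nonzero and depend continuously on $\zeta$ near $0$.

For small $\zeta>0$, this is the run of Section 2. Indeed, step $0$ is the ICUM step of Case 2. For $1\le k<K$, rule (3) gives $i_1=k$, $i_2=k-1$ and $\gamma=0$. The pivot ratio is therefore $2$, and the update vector in (2) is $e_k/(e_k^Ty^k)$.

For $\zeta=0$, we have $E_Ks^K=0$, so $\hat x^K=-s^K$. By Lemma 4.2, this vector has norm at least $\frac12t^K2^{q^2d^2}$, and its coordinate $K-1$ vanishes. By continuity, we can fix $\zeta>0$ such that

$$t\,\frac{\|\hat x^K\|}{\|\hat x^0\|}\ge\tfrac18\,t^m2^{q^2d^2}\ge\tfrac18\,2^{0.36q^2d^2}\ge2^m,\qquad |e_{K-1}^T\hat x^K|\le\tfrac13\|\hat x^K\| .\tag{24}$$

Since the starting point may be rescaled, this proves (b).

*Step 3: joining the runs.* Work in the direct sum of two copies of $\mathcal V$. Choose distinct coordinates $a,b$ in one copy. Take $x^0=e_a$ and $E_0=te_be_a^T$, so that $x^1=te_b$.

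At each restart index $k\equiv1\pmod m$, the vectors $x^k$ and $y^{k-1}$ will lie in one copy, which we call the old one. On the other, new copy, let $E_k$ act as $\widehat E$. On the old copy, let $E_k$ be a rank-one map of norm $t$ that sends $x^k$ to the vector $t\|x^k\|\hat x^0/\|\hat x^0\|$ of the new copy. Then $\|E_k\|\le\|\widehat E\|+t$, and $x^{k+1}=E_kx^k$.

Since $t<1$, both indices at step $k$ lie in the old copy. We have $\beta=0$ if $k=1$, and $|\beta|\le\|y^k\|/3$ at later restarts by (24). Hence $|\sigma^k|\ge\frac23\|y^k\|\|y^{k-1}\|$, which gives (4). This update changes only columns of the old copy.

At step $k+1$, the index $i_1$ is coordinate $0$ of the new copy, and $i_2$ lies in the old copy. So $\beta=0$, condition (4) holds, and $w_{k+1}$ restricted to the new copy is $e_{i_1}/\alpha$. From then on, the iteration reproduces the run of Step 2, up to scale, in the new copy. No step vanishes, so every update falls under Case 1.

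By (24), $\|x^{k+m}\|\ge2^m\|x^k\|$. Repeating the construction and rescaling $x^0$ proves (a). ∎

## 5 Conclusions

For the safeguarded ITCUM under (7), the restart tolerance that guarantees local R-linear convergence in all dimensions is $\exp(-\Theta(\ln^2m))$. Restarts are not needed for local R-superlinear convergence. Proposition 3.4 uses only (5), so it also covers ICUM and the updates of more columns, as long as they have this form with a fixed $R$.

The result has two limitations. With the larger tolerance we prove an R-linear bound, and we obtain a decrease at every step only under the exponential tolerance that follows Lemma 3.2. Also, the constants were not optimized and are far too large for numerical use. The best constant in front of $\ln^2m$ remains open.
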